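\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}{\mathsf{P}}
\newcommand*\de{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{First-order estimation of the reflected score-matching loss on every convex domain via billiard flights}
\author{Claude}
\date{Autonomous unpublished manuscript}

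\begin{document}
\maketitle

\begin{abstract}
The score-matching loss of a reflected diffusion model contains an integral against the boundary local time. Nordenh\"og and Sharma estimate this integral with bias $O(h)$ in the step size, provided the boundary is $C^4$ and an auxiliary PDE has a smooth solution. We obtain the same order on every bounded convex domain, and on every bounded Lipschitz domain with a uniform exterior ball condition. Our estimator adds up the momentum that a billiard particle transfers to the boundary. For data with a square-integrable density, the bound uses one spatial derivative of the score network and of its time derivative, and on convex domains its constant depends neither on the dimension nor on the domain. First order also holds for singular data, as long as the problem is smooth near the singular part of the data. Examples show that the order is exact and that the symmetrized Euler scheme has no such dimension-free bound for its marginals.
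\end{abstract}

\section{Introduction}

A diffusion model learns the score of a noising process and uses it to run that process backwards \cite{ho,song}. When the data must lie in a set $G$, one can noise them with a diffusion reflected at $\partial G$ \cite{lou,fishman}. The integration by parts behind implicit score matching \cite{hyvarinen} then leaves a boundary term. In \cite{fishman} this term is removed by making the network vanish on $\partial G$, and in \cite{wang} it is made constant by prescribing the conormal component of the network. Nordenh\"og and Sharma \cite{NS} leave the network free and write the term as an integral against the local time. Their Proposition~4.3 states that the symmetrized Euler scheme estimates this integral with bias $O(h)$ when $\partial G$ is $C^4$ and the drift is $C^2$.

Many constraint sets, such as simplices and other polytopes, have corners and high dimension. The first-order theory of reflected diffusions does not cover them. The half-space scheme of \cite{gobet} and the symmetrized schemes of \cite{BGT,LST} have weak order one in smooth domains, and \cite{LST} also gives a second-order method under further smoothness. These proofs expand the solution of a Neumann problem to fourth order or higher. In a convex polygon that solution may already have unbounded second derivatives. First order is also known in special geometries where reflected Brownian motion can be sampled exactly, such as planar wedges \cite{bras}. For the projection scheme, strong approximation gives order $1/4$ in general convex domains and order $1/2$ in polyhedra, up to logarithms \cite{slominski}. We are not aware of a published first-order result for general convex domains, for the marginals or for the local time.

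\paragraph{Notation.}
The constraint set $G\subset\R^d$ is a bounded domain with volume $|G|$, surface measure $\de S$ and outward unit normal $n$. We let $m$ be the product of the uniform probability on $G$ and $\mathcal N(0,I_d)$. The symbols $\|\cdot\|$ and $\la\cdot,\cdot\ra$ refer to $L^2(m)$, which contains $L^2(G)$ as the functions independent of the velocity. We also write $\|\cdot\|$ for operator norms. Densities are relative to the uniform probability. Matrices carry the Frobenius norm, $H[v,v']=v^\top Hv'$, and $\curl j=(\partial_ij_l-\partial_lj_i)_{i<l}$.

\paragraph{Our contributions.}
We replace the symmetrized Euler step by a \textbf{billiard flight} of random duration, and we estimate the local time from the collisions. Our main result, Proposition~\ref{prop:main}, gives bias $O(h)$ on all convex domains and all $C^{1,1}$ domains, for data with an $L^2$ density. The drift may be any Lipschitz field or the gradient of any Lipschitz function. On convex domains the bound is explicit up to an absolute constant.

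Proposition~\ref{prop:singular} extends first order to singular data. It covers every initial law on a smooth domain, which is the setting of \cite{NS}, and empirical laws inside non-smooth domains. Neither result imposes a boundary condition on the network. By contrast, the smoothness of the PDE solution assumed in \cite[Appendix~A]{NS} forces the normal component of the network to vanish on $\partial G$ at the final time.

The method and the proof use several known ideas. Without drift, our chain is the billiard walk of Gryazina and Polyak \cite{GP} with Gaussian velocities. Producing a drift through a biased stopping rate goes back to models of bacterial motion \cite{stroock}. Diffusion limits of specularly reflected transport processes were proved by Costantini \cite{costantini}. Eberle and L\"orler \cite{EL} treat billiards as lifts of reflected diffusions, and use the Hessian bound that convexity provides to estimate relaxation times. We use that structure to bound a discretization error, by adapting the duality and resolvent arguments of finite element theory \cite{thomee}. The paper concerns bias only and contains no numerical experiments.

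\section{Reflected Langevin diffusion and billiards in non-smooth domains}

Subsection~\ref{sec:assump} states the assumptions and the geometric inequality that we need. Subsections~\ref{sec:rsde} and~\ref{sec:billiard} describe the two dynamics.

\subsection{Constraint set and drift}\label{sec:assump}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
$G$ is convex, or it is a Lipschitz domain with a uniform exterior ball condition. The drift $b:\bar G\to\R^d$ is a bounded Borel field whose distributional curl is bounded.
\end{assumption}

Call a field $j\in L^2$ \emph{tangential} if $\diver j\in L^2$ and $\la j,\nabla\varphi\ra=-\la\diver j,\varphi\ra$ for all $\varphi\in H^1(G)$. For $j\in H^1$ this means that $j\cdot n=0$ a.e.\ on $\partial G$. The Gaffney--Friedrichs inequality \cite{mitrea} states that a tangential field with $\curl j\in L^2$ belongs to $H^1$ and satisfies
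\begin{equation}\label{gaffney}
\|\nabla j\|\le c_G\big(\|\diver j\|+\|\curl j\|+\kappa\|j\|\big).
\end{equation}
For convex $G$ it holds with $c_G=1$ and $\kappa=0$ in every dimension \cite[Lemma~3.2]{pauly}. For other $G$ we take $\kappa=1$. We put
\[
B=\sup|b|,\qquad \Lambda=B^2+\|\curl b\|_\infty+\kappa^2,\qquad C_t=Ce^{C\Lambda t}.
\]
The generic constant $C$ depends only on $c_G$, so \emph{it is absolute when $G$ is convex}. Constants written $C'$, and those implicit in $O(\cdot)$, may depend on all the data of the problem but not on the step size.

\subsection{Reflected (overdamped) Langevin diffusion}\label{sec:rsde}

The noising process is
\begin{equation}\label{rsde}
X_t=X_0+\int_0^tb(X_r)\de r+\sqrt2\,W_t-\int_0^tn(X_r)\de L_r .
\end{equation}
For $b=0$ it is constructed in bounded Lipschitz domains, from every starting point, in \cite{BH90,BH91}. We use the following properties of that process. The uniform law is invariant, and the transition density is $O(t^{-d/2})$ on bounded time intervals. Each moment of $L_t$ is bounded uniformly in the starting point. Under the uniform initial law,
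\begin{equation}\label{revuz}
\E\int_0^T\psi(t,X_t)\de L_t=\frac1{|G|}\int_0^T\!\!\int_{\partial G}\psi\de S\de t .
\end{equation}
The drift is added by Girsanov's theorem. We write $\rho_t$ for the density of $X_t$. The transition semigroup on $L^2(G)$ is $e^{t\cL}$ (see Lemma~\ref{lem:dynkin}), where $\cL$ is the operator associated with the form
\[
\la\cL u,w\ra=-\la\nabla u,\nabla w\ra+\la b\cdot\nabla u,w\ra\quad\text{on }H^1(G).
\]

\subsection{Billiard flow}\label{sec:billiard}

Let $\Phi_r(x,v)=(x_r,v_r)$ be the state at time $r$ of a particle that starts at $x$ with velocity $v$ and moves in straight lines. At the boundary its velocity changes from $v$ to $v-2(v\cdot n)n$. We denote the collision times by $r_i$. The next fact is classical for smooth tables, and Appendix~\ref{app:dynkin} gives the proof for Lipschitz ones.

\begin{lemma}\label{lem:flow}
For $m$-a.e.\ $(x,v)$, the trajectory exists for all $r\in\R$ and has finitely many collisions in bounded time. The flow preserves $m$. Under $m$, the mean number of collisions per unit time is $S(\partial G)/(\sqrt{2\pi}\,|G|)$, and for Borel $\psi\ge0$,
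\begin{equation}\label{campbell}
\int\sum_{0<r_i\le r}2|v_{r_i}\cdot n(x_{r_i})|\,\psi(x_{r_i})\de m=\frac r{|G|}\int_{\partial G}\psi\de S .
\end{equation}
\end{lemma}

The resemblance between \eqref{revuz} and \eqref{campbell} suggests the estimator of the next section.

\section{Approximating the reflected diffusion and its local time}

We recall the method of \cite{NS} and then define ours. Let $h=T/N$, $t_k=kh$ and $\eps=\sqrt h$. Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors, and let $s$ be a vector field.

\paragraph{(i) Symmetrized reflection method.}
From the current state $x$, compute $x'=x+hb(x)+\sqrt{2h}\,\xi_{k+1}$. If $x'\in\bar G$, move to $x'$. Otherwise let $z$ be the nearest boundary point, move to $2z-x'$, and add $2|x'-z|(s\cdot n)(z)$ to the estimate of $\int s\cdot n\de L$. This is the version analysed in \cite[Appendix~A]{NS}.

\paragraph{(ii) Billiard method.}
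Let $\beta(x,v)$ be $b(x)\cdot v$ truncated to the interval $[-\frac1{2\eps},\frac1{2\eps}]$. Given $\bar X_k$, follow the trajectory $(x_r,v_r)=\Phi_r(\bar X_k,\xi_{k+1})$ up to a random time $\tau$ whose conditional law is
\begin{equation}\label{clock}
\mathbb P(\tau>r)=\exp\Big(-\int_0^r\big(\eps^{-1}-\beta(x_q,v_q)\big)\de q\Big).
\end{equation}
Then set
\begin{equation}\label{scheme}
\bar X_{k+1}=x_\tau,\qquad Z_{k+1}(s)=\eps\sum_{0<r_i\le\tau}2|v_{r_i}\cdot n(x_{r_i})|\,(s\cdot n)(x_{r_i}).
\end{equation}
If $\bar X_0$ has a density, then by Lemma~\ref{lem:flow} the chain is almost surely well defined and $\bar X_k$ has a density $\bar\rho_k$.

\paragraph{Implementation.}
The flight repeats the collision step $A_c$ that \cite{NS} uses for kinetic models. The time $\tau$ is sampled exactly by thinning: propose times at rate $2/\eps$ and accept each with probability $(1-\eps\beta)/2\ge1/4$. A step therefore needs at most four evaluations of $b$ on average, and one ray--boundary intersection per straight segment. The geometry does affect the cost. For $b=0$ and uniform $\bar X_k$, a step has $\eps S(\partial G)/(\sqrt{2\pi}\,|G|)$ collisions on average.

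\section{Score-matching loss and its estimator}

For a function $g(t,x)$ and a vector field $s(t,x)$, define
\begin{align*}
I(g,s)&=\E\Big[\int_0^Tg(t,X_t)\de t+\int_0^Ts(t,X_t)\cdot n(X_t)\de L_t\Big],\\
I_h(g,s)&=\E\sum_{k=0}^{N-1}\big[hg(t_k,\bar X_k)+Z_{k+1}(s(t_k,\cdot))\big].
\end{align*}
The quantity estimated in \cite[Proposition~4.3]{NS} is $I(0,s_\theta)/T$, where $s_\theta$ is the score network. We first record that the whole loss has the form $I(g,s)$ in our class of domains.

\begin{proposition}\label{prop:loss}
Let $\rho_0\in L^2(G)$ and $s\in L^\infty(0,T;H^1)$. Then
\begin{equation}\label{green}
I(0,s)=\int_0^T\big(\la\rho_t,\diver s\ra+\la\nabla\rho_t,s\ra\big)\de t .
\end{equation}
If $s$ is also bounded, then
\[
\int_0^T\E|s(t,X_t)-\nabla\ln\rho_t(X_t)|^2\de t=I\big(|s|^2+2\diver s,\,-2s\big)+\int_0^T\E|\nabla\ln\rho_t(X_t)|^2\de t .
\]
\end{proposition}

This is the representation of \cite[Proposition~4.2]{NS}, with one correction. The formula there averages $t^{-1}\int_0^t s\cdot n\de L_r$ over $t$, which gives $\de L_r$ the weight $\ln(T/r)$. The weight should be $1$.

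We now state the main result. For a field $s\in H^1$ we write
\[
[s]_t=\|\nabla s\|+\|\diver s\|+t^{-1/2}\|s\| .
\]

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold, and let $X_0$ and $\bar X_0$ have density $\rho_0\in L^2(G)$. The following hold for every $T>0$ and $N\ge1$.
\begin{enumerate}
\item[(i)] $\|\bar\rho_N-\rho_T\|\le Ce^{C\Lambda T}\|\rho_0\|/N$.
\item[(ii)] If $g:[0,T]\to L^2$ and $s:[0,T]\to H^1$ are Lipschitz, then
\[
|I(g,s)-I_h(g,s)|\le Ce^{C\Lambda T}\,h\,\|\rho_0\|\operatorname*{ess\,sup}_{t\le T}\big([s]_T+T[\partial_ts]_T+\|g\|+T\|\partial_tg\|\big).
\]
\item[(iii)] If $s$ is only a Lipschitz function on $[0,T]\times\bar G$, then $|I(0,s)-I_h(0,s)|\le C'h(1+\ln N)$.
\end{enumerate}
If $G$ is convex, $C$ is an absolute constant.
\end{proposition}

Part (ii) applies to the whole loss for every $C^2$ network, and part (iii) covers the boundary term for ReLU networks. For reflected Brownian motion in a convex domain we have $\Lambda=0$, so the exponential factor disappears. For $b=-\nabla U$ on a convex domain, $\Lambda$ is the squared Lipschitz constant of $U$. The dimension can still enter through $\Lambda$ and through the displayed norms, in particular $\|\rho_0\|$.

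The next proposition removes the need for a density wherever the problem is smooth. Its constant is not dimension-free.

\begin{proposition}\label{prop:singular}
Let Assumption~\ref{ass} hold, and let $g,s\in C^4([0,T]\times\R^d)$. Suppose that the law of $X_0$ has an $L^2$ density outside a compact set $K\subset\bar G$. Suppose also that, in a neighbourhood of $K$, the boundary is $C^{4,\alpha}$ and $b$ is $C^{2,\alpha}$ for some $\alpha\in(0,1)$. Take $\bar X_0=X_0$ if $X_0\notin K$, and otherwise take $\bar X_0$ uniform on $\{x\in G:|x-X_0|<h\}$. Then
\[
|I(g,s)-I_h(g,s)|\le C'h .
\]
\end{proposition}

With $K=\bar G$, every initial law on a smooth domain is allowed. With $K\subset G$, no smoothness of the boundary is needed. Table~\ref{tab} compares the hypotheses with those of \cite{NS}. All proofs are in Appendix~\ref{app}.

\begin{table}[htbp]
\centering\small
\caption{Hypotheses for a bias of order $h$ in the local time term.}\label{tab}
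\begin{tabularx}{\textwidth}{lXXX}
\toprule
&\cite[Proposition~4.3]{NS}&Proposition~\ref{prop:main}(ii)&Proposition~\ref{prop:singular}\\
\midrule
Boundary&$C^4$&convex, or Lipschitz with exterior balls&also $C^{4,\alpha}$ near $K$\\
Drift&$C^2$&$b$ and $\curl b$ bounded&also $C^{2,\alpha}$ near $K$\\
Network&PDE solution smooth up to time $T$&Lipschitz in $t$ with values in $H^1$&$C^4$\\
Data&arbitrary&$L^2$ density&arbitrary on $K$, $L^2$ density elsewhere\\
Constant&unspecified&explicit, with absolute $C$ for convex $G$&unspecified\\
\bottomrule
\end{tabularx}
\end{table}

\section{Examples}

In both examples $b=0$. The billiard chain is then reversible with respect to the uniform law.

\paragraph{Interval: the order is exact.}
Take $G=(0,1)$, $\rho_0=1+\cos\pi x$ and $s\equiv1$. Unfolding the trajectory shows that $\cos\pi x$ is an eigenfunction of the chain, with eigenvalue
\[
q=\E(1+\pi^2h\xi^2)^{-1}=1-\pi^2h+3\pi^4h^2+O(h^3).
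\]
Lemma~\ref{lem:dynkin} with $w(x)=x$ gives $I(0,s)=\E(X_0-X_T)$ and $I_h(0,s)=\E(\bar X_0-\bar X_N)$. Since $\int_0^1x\cos\pi x\de x=-2/\pi^2$,
\[
I_h(0,s)-I(0,s)=\frac2{\pi^2}\big(q^N-e^{-\pi^2T}\big)=5\pi^2Te^{-\pi^2T}h+O(h^2).
\]

\paragraph{Ball: the symmetrized scheme is not dimension-free.}
Let $G$ be the unit ball, $\rho_0=1$ and $h=d^{-3/2}$, and let $d\to\infty$. The shell $\{|x|\ge1-d^{-3/4}\}$ has uniform probability $1-o(1)$. Uniformly over $x$ in the shell, the Euler proposal satisfies
\[
|x'|^2=|x|^2+2\sqrt{2h}\,x\cdot\xi+2h|\xi|^2=1+2d^{-1/2}(1+o_{\mathbb P}(1)).
\]
Its mirror image lies at depth $d^{-1/2}(1+o_{\mathbb P}(1))$, which is outside the shell. So two consecutive states both lie in the shell with probability $o(1)$. For every $N$, the law at step $N$ or at step $N+1$ is therefore at total variation distance at least $1/2-o(1)$ from the exact law, which is uniform. Thus Proposition~\ref{prop:main}(i) is false for the symmetrized scheme, even on balls.

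\appendix
\section{Technical results}\label{app}

The proof of Proposition~\ref{prop:main} rests on one observation: if $j$ is tangential, then $j(x)\cdot v$ does not jump at collisions. This applies to $\nabla u$ for $u\in\Dom\cL$, and to the flux $\nabla w-bw$ for $w\in\Dom\cL^*$. The four derivatives in the usual error expansion can then be shared equally between $u$ and $w$, and \eqref{gaffney} controls two derivatives of each.

\subsection{Billiard flow and Dynkin formulas}\label{app:dynkin}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:flow}}]
Let $\Sigma$ be the set of pairs $(z,v)$ such that $\partial G$ has a tangent plane at $z$ and $v\cdot n(z)<0$. Give it the finite measure $|v\cdot n|\de S\,\mathcal N(\de v)/|G|$.

Fix $v\ne0$ and apply the area formula to the orthogonal projection of $\partial G$ onto $v^\perp$, whose Jacobian is $|v\cdot n|/|v|$. Almost every line parallel to $v$ meets $\partial G$ in finitely many points, and at each of them it crosses a tangent plane transversally. Such a line meets $G$ in finitely many chords. By the same formula, the map from the entry point of a chord to its exit point preserves $|v\cdot n|\de S$, and $\de x=|v\cdot n|\de S\de r$ in the coordinates $x=z+rv$.

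Reflection preserves $|v\cdot n|\mathcal N(\de v)$. Hence, modulo null sets, the map from one collision to the next is a measure-preserving bijection of $\Sigma$. By Poincar\'e recurrence, the flight times along almost every orbit have infinite sum in both directions. So $\Phi$ is the suspension flow of this map. It preserves $m$, and the measure on $\Sigma$ is the intensity of collisions per unit time. Finally, the Gaussian integrals of $|v\cdot n|$ and $2(v\cdot n)^2$ over $\{v\cdot n<0\}$ are $(2\pi)^{-1/2}$ and $1$.
\end{proof}

For a smooth field $s$, differentiating $s(x_r)\cdot v_r$ between collisions gives
\begin{equation}\label{collision}
\sum_{0<r_i\le r}2|v_{r_i}\cdot n|\,(s\cdot n)(x_{r_i})=s(x)\cdot v-s(x_r)\cdot v_r+\int_0^r\nabla s(x_q)[v_q,v_q]\de q .
\end{equation}
By Lemma~\ref{lem:flow} and the trace theorem, every term is continuous from $H^1$ to $L^1(m)$. So \eqref{collision} holds a.e.\ for $s\in H^1$. A Lipschitz domain admits a smooth field whose normal component is at least $1$ a.e.\ \cite[Lemma~1.5.1.9]{grisvard}. Inserting this field gives
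\begin{equation}\label{momentum}
\sum_{0<r_i\le r}|v_{r_i}\cdot n|\le C'(|v|+r|v|^2).
\end{equation}
With \eqref{campbell} and the Cauchy--Schwarz inequality, this shows that $x\mapsto\E_x|Z_1(s)|$ belongs to $L^2$ for $s\in H^1$.

Let $A$ be the skew-adjoint generator of the unitary group $F\mapsto F\circ\Phi_r$ on $L^2(m)$. Let $\av$ denote averaging in $v$, and let $F_+$ and $F_-$ be the even and odd parts of $F$ in $v$. Reversing the velocity reverses the flow, so $A(F_\pm)=(AF)_\mp$. Approximation by smooth functions and \eqref{collision} show that the following functions belong to $\Dom A$:
\begin{equation}\label{domain}
Aw=v\cdot\nabla w\quad(w\in H^1),\qquad A(j\cdot v)=\nabla j[v,v]\quad(j\in H^1\text{ tangential}).
\end{equation}
Define
\[
\lambda=1-\eps\beta\in[\tfrac12,\tfrac32],\qquad D=A+\beta,\qquad R=(1-\eps D)^{-1}=(\lambda-\eps A)^{-1}.
\]
Then $D^*=-A+\beta$, $\|R\|\le2$, $R-1=\eps DR$, and
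\begin{equation}\label{Rformula}
RF=\int_0^\infty e^{-a}\exp\Big(\int_0^{\eps a}\beta\circ\Phi_q\de q\Big)F\circ\Phi_{\eps a}\de a .
\end{equation}
By \eqref{clock}, the conditional means of $\int_0^\tau F\circ\Phi_r\de r$ and $F\circ\Phi_\tau$ given $(x,v)$ are $\eps RF$ and $R(\lambda F)$. In particular, the transition operator of the chain is $Qf=\av R(\lambda f)$. We put $\cL_h=(Q-1)/h$.

For $w\in H^2$, with no boundary condition, let
\[
\cL_0w=\Delta w+b\cdot\nabla w,\qquad F_w=\nabla^2w[v,v]+\beta\,v\cdot\nabla w .
\]
Since $\beta$ is odd, $F_w$ is even. We will use the elementary bounds
\begin{equation}\label{gauss}
\av|H[v,v]|^2\le|\operatorname{tr}H|^2+2|H|^2,\qquad|\beta-b\cdot v|\le\min\big(2\eps|b\cdot v|^2,\,4h|b\cdot v|^3\big).
\end{equation}
The Gaussian moments of $b\cdot v$ depend only on $|b|$. Therefore
\begin{equation}\label{Fw}
\|F_w\|\le C\big(\|\nabla^2w\|+\|\Delta w\|+B\|\nabla w\|\big),\qquad\|\av F_w-\cL_0w\|\le ChB^3\|\nabla w\| .
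\end{equation}

\begin{lemma}\label{lem:dynkin}
The semigroup of \eqref{rsde} on $L^2(G)$ is $e^{t\cL}$, and $\|e^{t\cL}f\|_\infty\le C't^{-d/4}\|f\|$ for $t\le T$. For $w\in H^2$, the following identities hold in $L^2(G)$:
\begin{align}
\E_x\int_0^t\partial_nw(X_r)\de L_r&=w-e^{t\cL}w+\int_0^te^{r\cL}\cL_0w\de r,\label{dynkin}\\
\E_xZ_1(\nabla w)&=w-Qw+h\av RF_w.\label{ddynkin}
\end{align}
\end{lemma}

\begin{proof}
Let $\E^0$ refer to $b=0$. Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{girsanov}
|\E_xf(X_t)|^2\le C'\,\E^0_xf(X_t)^2,\qquad\Big|\E_x\int_0^T\psi\de L\Big|^2\le C'\,\E_x^0\int_0^T\psi^2\de L .
\end{equation}
The first bound shows that the transition semigroup is strongly continuous on $L^2$ and has the stated smoothing property. It\^o's formula gives \eqref{dynkin} for smooth $w$, with the transition semigroup in place of $e^{t\cL}$. By \eqref{girsanov}, \eqref{revuz} and the trace theorem, this identity extends to $H^2$.

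If $w\in\Dom\cL$, then $\nabla w$ is tangential, so $w\in H^2$ by \eqref{gaffney} and the left side of \eqref{dynkin} vanishes. Thus the generator of the transition semigroup extends the generator $\cL$, and the two coincide.

For \eqref{ddynkin}, take $s=\nabla w$ and $r=\tau$ in \eqref{collision}, which is allowed because $\tau$ has a conditional density. Since $\av Aw=0$, we get
\[
\E_xZ_1(\nabla w)=h\av R(\nabla^2w[v,v])-\eps\av R(\lambda Aw)=h\av RF_w-\eps\av RAw .
\]
Finally, $\eps\av RAw=\E_x\int_0^\tau Aw\circ\Phi_r\de r=Qw-w$.
\end{proof}

\subsection{Energy and resolvent estimates}

For $f\in L^2(G)$, possibly complex, put $\tilde f=R(\lambda f)$ and $p=p(f)=(\tilde f-f)/\eps$. The function $p$ plays the role of the gradient of $f$. From $(\lambda-\eps A)\tilde f=\lambda f$ we obtain
\begin{equation}\label{p}
\tilde f=f+\eps p\in\Dom A,\qquad A\tilde f=\lambda p,\qquad\cL_hf=\eps^{-1}\av p .
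\end{equation}

\begin{lemma}\label{lem:energy}
For every $f\in L^2(G)$,
\begin{gather*}
\re\la\cL_hf,f\ra\le B^2\|f\|^2-\tfrac14\|p\|^2,\qquad|\la\cL_hf,f\ra|\le B^2\|f\|^2+4\|p\|^2,\\
\|Qf\|^2\le e^{2hB^2}\big(\|f\|^2-\tfrac h2\|p\|^2\big).
\end{gather*}
\end{lemma}

\begin{proof}
We have $\la\cL_hf,f\ra=\eps^{-1}\la\lambda p,f\ra+\la p,\beta f\ra$. The last term has modulus at most $B\|p\|\|f\|\le\frac14\|p\|^2+B^2\|f\|^2$. Next, $f=\tilde f_+-\eps p_+$, $\tilde f_-=\eps p_-$ and $A\tilde f_+=(\lambda p)_-$. Skew-adjointness gives
\[
\eps^{-1}\la\lambda p,f\ra=\eps^{-1}\la A\tilde f,\tilde f_+\ra-\la\lambda p,p_+\ra=-\la p_-,\lambda p\ra-\la\lambda p,p_+\ra .
\]
This number has real part $-\|\sqrt\lambda\,p\|^2\le-\frac12\|p\|^2$ and modulus at most $3\|p\|^2$. The first two claims follow.

Since $\av\lambda=1$ and $\re\la\lambda p,\tilde f\ra=\re\la A\tilde f,\tilde f\ra=0$,
\[
\|f\|^2=\|\sqrt\lambda\,(\tilde f-\eps p)\|^2=\|\sqrt\lambda\,\tilde f\|^2+h\|\sqrt\lambda\,p\|^2 .
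\]
Also $|Qf|^2=|\av\tilde f|^2\le\av(1/\lambda)\,\av(\lambda|\tilde f|^2)$. As $\beta$ is odd, $\av(1/\lambda)=\av[(1-h\beta^2)^{-1}]\le1+\frac43hB^2$. This proves the third claim.
\end{proof}

Let $\omega>0$ satisfy $\omega\ge2\Lambda$. Lemma~\ref{lem:energy} and the definition of $\cL$ give
\begin{equation}\label{coercive}
\re\la(\omega-\cL_h)f,f\ra\ge\tfrac\omega2\|f\|^2+\tfrac14\|p\|^2,\qquad
\re\la(\omega-\cL)u,u\ra\ge\tfrac\omega2\|u\|^2+\tfrac12\|\nabla u\|^2 .
\end{equation}
In both cases the modulus of the form is at most $16$ times its real part. If $u=(\omega-\cL)^{-1}f$ or $u=(\omega-\cL^*)^{-1}f$, then \eqref{coercive} implies
\begin{equation}\label{elliptic}
\omega\|u\|+\sqrt\omega\,\|\nabla u\|\le4\|f\| .
\end{equation}
Put $M=\av(R-1)$. The next lemma is the central estimate.

\begin{lemma}\label{lem:resolvent}
For every even $F\in L^2(m)$,
\[
\|(\omega-\cL_h)^{-1}MF\|\le Ch\|F\| .
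\]
Moreover, $\|(\omega-\cL_h)^{-1}-(\omega-\cL)^{-1}\|\le Ch$.
\end{lemma}

\begin{proof}
Let $f=(\omega-\cL_h)^{-1}MF$ and $p=p(f)$.

\emph{Step 1: energy bound.} By \eqref{p} and $R-1=\eps DR$,
\[
\la MF,f\ra=\la(R-1)F,\tilde f-\eps p\ra=\eps\la RF,D^*\tilde f\ra-\eps\la(R-1)F,p\ra,
\]
and $D^*\tilde f=(\eps\beta-\lambda)p+\beta f$. Hence $|\la MF,f\ra|\le C\eps\|F\|(\|p\|+B\|f\|)$. Since $B^2\le\omega/2$, the first inequality in \eqref{coercive} yields
\begin{equation}\label{halforder}
\|p\|\le C\eps\|F\| .
\end{equation}

\emph{Step 2: the dual problem.} Let $w=(\omega-\cL^*)^{-1}f$ and $j=\nabla w-bw$. The weak formulation says exactly that $j$ is tangential and that $\diver j=\cL^*w=\omega w-f$. Also $|\curl j|\le|\curl b||w|+|b||\nabla w|$. By \eqref{elliptic} and \eqref{gaffney}, $j\in H^1$ and
\[
\|\nabla j\|+\|\diver j\|+\sqrt\omega\,\|j\|\le C\|f\| .
\]
By \eqref{domain}, $j\cdot v\in\Dom A$, so we may define
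\[
\Psi=D^*(j\cdot v)-\eps^{-1}(\beta-b\cdot v)w .
\]
The bounds \eqref{gauss} give $\|\Psi\|\le C(\|\nabla j\|+\|\diver j\|+B\|j\|+B^2\|w\|)\le C\|f\|$. Note also that
\begin{equation}\label{Dw}
D^*w=-j\cdot v+(\beta-b\cdot v)w .
\end{equation}

\emph{Step 3: two identities.} Since $F$ is even, $\la F,j\cdot v\ra=0$. Thus $\la RF,j\cdot v\ra=\eps\la RF,D^*(j\cdot v)\ra$, and \eqref{Dw} gives
\begin{equation}\label{id1}
\la MF,w\ra=\eps\la RF,D^*w\ra=-h\la RF,\Psi\ra .
\end{equation}
For any $\varphi\in\Dom A$, \eqref{p} gives
\[
\la p,\varphi\ra=\la A\tilde f,\varphi\ra+\eps\la p,\beta\varphi\ra=-\la f,A\varphi\ra+\eps\la p,D^*\varphi\ra .
\]
With $\varphi=w$ this reads $\la\cL_hf,w\ra=\la p,D^*w\ra$. With $\varphi=j\cdot v$ it reads $\la p,j\cdot v\ra=-\la f,\diver j\ra+\eps\la p,D^*(j\cdot v)\ra$. Combining these with \eqref{Dw}, we obtain
\begin{equation}\label{id2}
\la\cL_hf,w\ra=\la f,\cL^*w\ra-\eps\la p,\Psi\ra .
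\end{equation}

\emph{Step 4: conclusion.} By \eqref{id2}, \eqref{id1} and \eqref{halforder},
\[
\|f\|^2=\la f,(\omega-\cL^*)w\ra=\la(\omega-\cL_h)f,w\ra-\eps\la p,\Psi\ra=-\la hRF+\eps p,\Psi\ra\le Ch\|F\|\|f\| .
\]
This proves the first claim.

For the second, let $u=(\omega-\cL)^{-1}f_0$ with $f_0\in L^2(G)$. Then $\nabla u$ is tangential, so $Z_1(\nabla u)=0$, and \eqref{ddynkin} gives $\cL_hu=\av RF_u$. Therefore
\[
(\omega-\cL_h)^{-1}f_0-u=(\omega-\cL_h)^{-1}(\cL_h-\cL)u=(\omega-\cL_h)^{-1}\big(MF_u+\av F_u-\cL_0u\big).
\]
By \eqref{elliptic}, \eqref{gaffney} and \eqref{Fw}, we have $\|F_u\|\le C\|f_0\|$ and $\|\av F_u-\cL_0u\|\le Ch\omega\|f_0\|$. The first claim and the bound $\|(\omega-\cL_h)^{-1}\|\le2/\omega$ finish the proof.
\end{proof}

\subsection{Finite-time estimates}

By \eqref{coercive}, $\cL$ generates an analytic semigroup. Taking $\omega=2\Lambda+1/t$ gives the standard bounds
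\begin{equation}\label{analytic}
\|e^{t\cL}\|+t\|\cL e^{t\cL}\|\le C_t,\qquad\|\nabla\rho_t\|\le C_t\,t^{-1/2}\|\rho_0\| .
\end{equation}

\begin{lemma}\label{lem:time}
Let $k\ge1$ and $t=kh$, and let $F$ be even. Then
\begin{align}
\|Q^k-e^{t\cL}\|&\le C_t/k,&\Big\|h\sum_{i=0}^{k-1}Q^i-\int_0^te^{r\cL}\de r\Big\|&\le C_th,\label{time1}\\
\|Q^{k-1}MF\|&\le C_t\|F\|/k,&\Big\|h\sum_{i=0}^{k-1}Q^iMF\Big\|&\le C_th\|F\|.\label{time2}
\end{align}
\end{lemma}

\begin{proof}
Take $\omega=2\Lambda+1/t$. We first compare $e^{t\cL_h}$ with $e^{t\cL}$. The numerical ranges of $\omega-\cL$ and $\omega-\cL_h$ lie in the sector $|\arg z|\le\arccos\frac1{16}$. Let $\Gamma$ consist of the two rays $\omega-re^{\pm\mathrm i\theta}$, $r\ge0$, where $\theta=\arccos\frac1{32}$. On $\Gamma$ both resolvents are bounded by $C/|z-\omega|$. Their difference $E(z)=(z-\cL_h)^{-1}-(z-\cL)^{-1}$ factors as
\[
E(z)=(\omega-\cL_h)(z-\cL_h)^{-1}\big[(\omega-\cL_h)^{-1}-(\omega-\cL)^{-1}\big](\omega-\cL)(z-\cL)^{-1}.
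\]
So $\|E(z)\|\le Ch$ on $\Gamma$, by Lemma~\ref{lem:resolvent}. The origin lies to the left of $\Gamma$, and $|z|\ge\sin\theta/t$ on $\Gamma$. Laplace inversion gives
\[
e^{t\cL_h}-e^{t\cL}=\frac1{2\pi\mathrm i}\int_\Gamma e^{tz}E(z)\de z,\qquad
\int_0^t(e^{r\cL_h}-e^{r\cL})\de r=\frac1{2\pi\mathrm i}\int_\Gamma e^{tz}E(z)\frac{\de z}z .
\]
These operators have norms at most $C_th/t$ and $C_th$, respectively.

We next compare $Q^k=(1+h\cL_h)^k$ with $e^{t\cL_h}$. By the Crouzeix--Palencia theorem \cite{CP}, an entire function of a bounded Hilbert space operator has norm at most $1+\sqrt2$ times the supremum of its modulus on the numerical range. Let $z=\la\cL_hf,f\ra$ with $\|f\|=1$. By Lemma~\ref{lem:energy}, both $|1+hz|$ and $|e^{hz}|$ are at most $e^{hB^2-h\|p\|^2/4}$. The same lemma gives $h\|p\|^2\le2$ and $|z|\le B^2+4\|p\|^2$. Hence
\begin{equation}\label{stolz}
\max\big(|1+hz|,|e^{hz}|\big)^{k-1}\le2e^{2tB^2-t|z|/16}.
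\end{equation}
Since $|e^{hz}-1-hz|\le h^2|z|^2e^{hB^2}$, the function $\phi(z)=(1+hz)^k-e^{tz}$ satisfies
\[
|\phi(z)|\le C_t\,ht|z|^2e^{-t|z|/16}.
\]
So $|\phi(z)|\le C_th/t$ and $|\phi(z)/z|\le C_th$ on the numerical range. As $\phi(z)/z=h\sum_{i<k}(1+hz)^i-\int_0^te^{rz}\de r$, this proves \eqref{time1}.

The same theorem and \eqref{stolz} give $\|Q^{k-1}(\omega-\cL_h)\|\le C_t/t$. Moreover, since $\|Q\|\le e^{hB^2}$, the operator
\[
h\sum_{i<k}Q^i(\omega-\cL_h)=\omega h\sum_{i<k}Q^i+1-Q^k
\]
has norm at most $C_t$. Applying these two operators to $(\omega-\cL_h)^{-1}MF$ and using Lemma~\ref{lem:resolvent} proves \eqref{time2}.
\end{proof}

\subsection{Proofs for data with a square-integrable density}

We first replace a field $s\in H^1$ by a gradient with the same normal trace. Given $t>0$, let $\omega=2\Lambda+1/t$, and let $w\in H^1$ solve
\begin{equation}\label{lift}
\omega\la w,\varphi\ra+\la\nabla w,\nabla\varphi\ra=\la s,\nabla\varphi\ra\qquad\text{for all }\varphi\in H^1 .
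\end{equation}
Then $\omega\|w\|^2+\|\nabla w\|^2\le\|s\|^2$. The field $s-\nabla w$ is tangential, its divergence is $-\omega w$, and its curl is $\curl s$. By \eqref{gaffney} and \eqref{Fw}, $w\in H^2$, $\partial_nw=s\cdot n$, and
\begin{equation}\label{liftbound}
\|w\|\le\sqrt t\,\|s\|,\qquad\|F_w\|+\|\cL_0w\|\le C_t[s]_t,\qquad\|\av F_w-\cL_0w\|\le C_t\frac ht[s]_t .
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:loss}}]
Let $s$ be independent of time, and let $w$ be as above. We have
\[
\frac{\de}{\de r}\la\rho_r,w\ra=-\la\nabla\rho_r,\nabla w\ra+\la\rho_r,b\cdot\nabla w\ra .
\]
So \eqref{dynkin} gives $\E\int_0^ts\cdot n\de L=\int_0^t(\la\rho_r,\Delta w\ra+\la\nabla\rho_r,\nabla w\ra)\de r$. Since $s-\nabla w$ is tangential, we may replace $\nabla w$ by $s$ on the right. This proves \eqref{green} for step functions of time. The general case follows by approximation, using \eqref{girsanov} and \eqref{revuz} on the left and \eqref{analytic} on the right. The second identity follows by expanding the square.
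\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
Part (i) is the adjoint of the first bound in \eqref{time1}.

(ii) Let $s\in H^1$ be independent of time. Let $\mathcal E_k(s)\in L^2(G)$ be the error at time $t=t_k$ as a function of the starting point:
\[
\mathcal E_k(s)(x)=\E_x\sum_{i=1}^kZ_i(s)-\E_x\int_0^{t}s\cdot n\de L .
\]
Both terms depend only on $s\cdot n$. With $w$ from \eqref{lift}, Lemma~\ref{lem:dynkin} therefore gives
\begin{equation}\label{decomp}
\begin{split}
\mathcal E_k(s)={}&(e^{t\cL}-Q^k)w+h\sum_{i<k}Q^iMF_w+h\sum_{i<k}Q^i(\av F_w-\cL_0w)\\
&+\Big(h\sum_{i<k}Q^i-\int_0^te^{r\cL}\de r\Big)\cL_0w .
\end{split}
\end{equation}
By Lemma~\ref{lem:time} and \eqref{liftbound},
\[
\|\mathcal E_k(s)\|\le C_th[s]_t\le C_Th\,(T/t_k)^{1/2}[s]_T .
\]

Now let $s$ depend on time, and put $s_k=s(t_k,\cdot)$. By \eqref{green} and \eqref{analytic}, replacing $s$ by $s_k$ on each interval $[t_k,t_{k+1})$ changes $I(0,s)$ by at most $C_ThT\|\rho_0\|\operatorname{ess\,sup}[\partial_ts]_T$. After this replacement, the error is the inner product of $\rho_0$ with
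\begin{equation}\label{abel}
\sum_{k=0}^{N-1}(\mathcal E_{k+1}-\mathcal E_k)(s_k)=\mathcal E_N(s_{N-1})-\sum_{k=1}^{N-1}\mathcal E_k(s_k-s_{k-1}).
\end{equation}
Since $h\sum_{k=1}^{N-1}(T/t_k)^{1/2}\le2T$, the right side has norm at most $C_Th\operatorname{ess\,sup}([s]_T+T[\partial_ts]_T)$.

For $g$, the same replacement costs at most $C_ThT\|\rho_0\|\operatorname{ess\,sup}\|\partial_tg\|$. We then sum by parts as in \eqref{abel}, with the second operator of \eqref{time1} in place of $\mathcal E_k$. This proves (ii).

(iii) Replacing $s$ by the $s_k$ now costs at most $C'h\,\E L_T$. Let $w_k$ solve \eqref{lift} for $s_k$, with $\omega=2\Lambda+1/T$ for all $k$. The $w_k$ are bounded in $H^2$, and $\|w_k-w_{k-1}\|\le C'h$. Insert \eqref{decomp} in the left side of \eqref{abel}. The last three terms of \eqref{decomp} contribute
\[
hQ^kMF_{w_k}+hQ^k(\av F_{w_k}-\cL_0w_k)+\int_{t_k}^{t_{k+1}}(Q^k-e^{r\cL})\cL_0w_k\de r
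\]
to the $k$-th summand. By Lemma~\ref{lem:time}, \eqref{analytic} and \eqref{liftbound}, this has norm at most $C'h/(k+1)$. After summation by parts, the first term of \eqref{decomp} contributes at most $C'/N+\sum_{k=1}^{N-1}C'h/k$. Summing over $k$ proves (iii).
\end{proof}

\subsection{Proof for singular data}

We run the chain near $K$, where Taylor expansion is available, until its law has spread enough for Proposition~\ref{prop:main} to apply. By that proposition and conditioning, we may assume that $X_0\in K$. We may also assume that $h$ is small.

Let $u(t,x)$ be the functional $I(g,s)$ over $[t,T]$ given $X_t=x$. It is bounded. Formula \eqref{green} is Duhamel's formula for the weak solution of
\begin{equation}\label{pde}
\partial_tu+\cL_0u+g=0,\qquad\partial_nu=s\cdot n,\qquad u(T,\cdot)=0,
\end{equation}
so $u$ is that solution. Put $K_i=\{x\in\bar G:\dist(x,K)\le i\delta_0\}$, with $\delta_0>0$ small. By interior and boundary Schauder regularity \cite[Chapters~III--IV]{LSU}, the derivatives $\partial_t^i\nabla^lu$ with $2i+l\le4$ are bounded on $[0,T/2]\times K_3$. No compatibility condition is needed, because $T/2<T$. The smooth version agrees with $u$ at every point near $K$: apply the Markov property after a short time, when the process has a density, and let that time tend to zero. We also take $\delta_0$ so small that $y=\dist(\cdot,\partial G)$ is $C^3$ on $K_3\cap\{y\le3\delta_0\}$.

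Let $u_k(x)$ be the functional $I_h(g,s)$ over $[t_k,T]$ given $\bar X_k=x$, and put $e_k=u_k-u(t_k,\cdot)$. These functions are defined a.e., which suffices because $\bar X_k$ has a density. We have
\begin{equation}\label{ek}
\|e_k\|_\infty\le C'h^{-1/2},\qquad\|e_k\|\le C'h\quad\text{for }t_k\le T/2 .
\end{equation}
The first bound follows from \eqref{momentum}. The second is Proposition~\ref{prop:main}(ii) on $[t_k,T]$, with initial densities proportional to the positive and negative parts of $e_k$.

Call a flight \emph{long} if $\tau|\xi|>h^{1/4}$. Given $\xi$, the time $\tau$ is dominated by an exponential variable with mean $2\eps$. So long flights, and velocities with $|\xi|>h^{-1/4}$, have probability $O(h^q)$ for every $q$. We describe the boundary layer by the weight $\chi=(1+y^2/h)^{-3/2}$.

\begin{lemma}\label{lem:local}
There is a function $V$, bounded and Lipschitz uniformly in $h$, such that for a.e.\ $x\in K_1$ and $t_{k+1}\le T/2$,
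\begin{equation}\label{local}
|e_k-Qe_{k+1}|\le C'h(h+\eps\chi),\qquad\eps\chi\le C'(QV-V)+O(h).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{momentum}, the two rare events above contribute $O(h^2)$ to each one-step expectation. Outside them, a flight from $K_1$ stays in $K_2$ and $\beta=b\cdot v$. We may therefore replace $\varphi=u(t_{k+1},\cdot)$ and $b$ by extensions from $K_2$ that are bounded in $C^4(\R^d)$ and $C^2(\R^d)$, and restrict to $|v|\le h^{-1/4}$.

A flight of duration $r=\eps a$ has no collision unless $a|v|\ge y(x)/\eps$, and
\begin{equation}\label{layer}
\mathbf 1\{a|v|\ge y(x)/\eps\}\le\chi(x)\,(1+a^2|v|^2)^{3/2}.
\end{equation}
Together with \eqref{momentum}, this gives
\begin{equation}\label{layerZ}
\E_x\Big[\eps\sum_{0<r_i\le\tau}|v_{r_i}\cdot n|\Big]\le C'\eps\chi(x).
\end{equation}

\emph{Step 1: reduction to a quadratic form.} Let $H$ be the symmetric part of $\nabla^2\varphi+b\otimes\nabla\varphi$, and let $F=H[v,v]$. We have $u_k-Qu_{k+1}=hg(t_k,\cdot)+\E_xZ_1(s_k)$. By \eqref{layerZ}, replacing $s_k$ by $s_{k+1}$ costs $O(h\eps\chi)$. Formula \eqref{ddynkin} for $\varphi$ and equation \eqref{pde} now give
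\[
e_k-Qe_{k+1}=h(\av RF-\operatorname{tr}H)+O(h^2+h\eps\chi).
\]
Let $R^0$ be defined by \eqref{Rformula} with straight lines in $\R^d$ in place of billiard trajectories, and let $D_0=v\cdot\nabla_x+b\cdot v$. Then $R^0F=F+\eps D_0F+hR^0D_0^2F$. Here $D_0F$ is odd and $D_0^2F=O(|v|^4)$, so $\av R^0F=\operatorname{tr}H+O(h)$.

It remains to bound $\av(R-R^0)F$. The two integrands agree outside the set in \eqref{layer}. On that set, any term bounded by $\eps e^{a/2}$ times a polynomial in $a$ and $|v|$ contributes $O(\eps\chi)$. We may therefore replace the factors $\exp\int\beta$ by $1$ and freeze $H$ at $x$. What is left is
\begin{equation}\label{left}
\E\big(H(x)[v_r,v_r]-H(x)[v,v]\big),\qquad r=\eps a,
\end{equation}
where $a$ is standard exponential and $v$ is an independent standard Gaussian vector.

\emph{Step 2: cancellation at the boundary.} If $y(x)>\delta_0$, only long flights contribute to \eqref{left}. Otherwise put $\nu=-\nabla y(x)$, and write $v=v_{\tan}+v_n\nu$ with $v_{\tan}\perp\nu$. Along a flight that is not long, let $Y(r)$ be $y(x_r)$ with its sign changed at every collision. Then $Y$ is $C^1$, $Y'(0)=-v_n$ and $|Y''|\le C'|v|^2$. The component of $v_r$ orthogonal to $\nabla y(x_r)$ is continuous at collisions and has derivative $O(|v|^2)$. Hence
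\[
v_r=v_{\tan}+\sgn(Y(r))\,v_n\nu+O(r|v|^2),\qquad Y(r)=y(x)-rv_n+O(r^2|v|^2).
\]
So the vector $\hat v=v_{\tan}+\sgn(y(x)-rv_n)\,v_n\nu$ satisfies
\[
|v_r-\hat v|\le C'r|v|^2+2|v_n|\,\mathbf 1\{|y(x)-rv_n|\le C'r^2|v|^2\}.
\]
For fixed $v$ and $l\ge1$, the values $a\in[l-1,l]$ at which the indicator equals $1$ have measure at most $C'\eps l^2|v|^2/|v_n|$. Outside the set in \eqref{layer} we have $v_r=\hat v=v$. Thus replacing $v_r$ by $\hat v$ in \eqref{left} costs $O(\eps\chi+h)$. Finally,
\[
H[\hat v,\hat v]-H[v,v]=-4v_nH[\nu,v_{\tan}]\,\mathbf 1\{rv_n>y(x)\}
\]
is odd in $v_{\tan}$, so it has mean zero. This proves the first inequality.

\emph{Step 3: the Lyapunov function.} Let $\eta$ be smooth and nondecreasing, with $\eta(y)=y$ for $y\le\delta_0$ and $\eta$ constant for $y\ge2\delta_0$. Put $V=(h+\eta(y)^2)^{1/2}$. On $K_3$ we have $\partial_nV=0$ at boundary points, and
\[
F_V\ge\eps^{-1}\chi\,(v\cdot\nabla y)^2\,\mathbf 1\{y\le\delta_0\}-C'|v|^2 .
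\]
After a cutoff outside $K_2$, formula \eqref{ddynkin} gives $QV-V=h\av RF_V+O(h^2)$ on $K_1$.

Suppose that $y(x)\le\delta_0/2$. When $R$ is applied to the nonnegative term above, keep only the region $a\le1$, $|v|\le2$, $v\cdot\nabla y(x)\ge1$ in \eqref{Rformula}. For small $h$ these flights have no collision, and along them $v\cdot\nabla y\ge1/2$ and $\chi\ge\chi(x)/C'$. This gives the second inequality. If $y(x)>\delta_0/2$, it holds because $\eps\chi=O(h^2)$ and $QV-V\ge-C'h$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:singular}}]
Let $\delta\le\delta_0/5$ and $c$ be small positive constants with $4c\delta^2\le T$. Put $\ell_j=2^{-j}\delta$ and $N_j=\lfloor c\ell_j^2/h\rfloor$. Let $J$ be the last index with $\ell_J\ge h^{1/4}$.

Divide the chain into stages $j=0,\dots,J$. Stage $j$ ends with an \emph{exit} as soon as the chain is farther than $\ell_j$ from the point where the stage began. Otherwise it ends after $N_j$ steps. Let $\sigma$ be the first step at which a stage ends without an exit, stage $J$ ends, or a long flight has occurred. Before $\sigma$ the chain stays within $h+4\delta$ of $K$, hence in $K_1$, and $t_\sigma\le T/2$.

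\emph{Step 1: error up to $\sigma$.} By the second inequality in \eqref{local} and optional stopping, $\E\sum_{k<\sigma}\eps\chi(\bar X_k)\le C'$. The first inequality then gives
\begin{equation}\label{stop}
|\E e_0(\bar X_0)|\le C'h+\E|e_\sigma(\bar X_\sigma)| .
\end{equation}
Since $V$ is Lipschitz, the same argument bounds the conditional mean of $\sum\eps\chi(\bar X_k)$ over stage $j$ alone by $C'\ell_j$.

\emph{Step 2: exits are unlikely.} Suppose that stage $j$ begins at $x_0$, and let $\varphi(x)=|x-x_0|^2$. The exterior ball condition gives $(z-x_0)\cdot n(z)\ge-C'|z-x_0|^2$ for $z\in\partial G$. Apart from long flights, all collisions in this stage occur within $2\ell_j$ of $x_0$. So \eqref{ddynkin} and \eqref{layerZ} give
\[
Q\varphi-\varphi\le C'(h+\ell_j^2\eps\chi)
\]
during the stage. By optional stopping and Step~1, the conditional probability of an exit is at most $C'(c+\ell_j)$, with $C'$ independent of $c$ and $\delta$. Fix $c$ and $\delta$ so that this is at most $\gamma=2^{-d-6}$. Then stage $j$ is entered with probability at most $\gamma^j$. Stage $J$ ends with an exit with probability at most $\gamma^{J+1}\le C'h^{3/2}$. By \eqref{ek}, this event and the long flights contribute $O(h)$ to \eqref{stop}.

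\emph{Step 3: a completed stage spreads the law.} Let $f_{j,k}$ be the density of $\bar X_k$ on the event that stage $j$ begins at step $k$. Then $\sum_k\|f_{j,k}\|_{L^1}\le\gamma^j$. Since $\bar\rho_0\le C'h^{-d}$, we also have $\|f_{j,k}\|\le\|\bar\rho_k\|\le C'h^{-d/2}$. By Lemma~\ref{lem:dynkin} and \eqref{time1},
\[
\|(Q^*)^lf\|\le C'(lh)^{-d/4}\|f\|_{L^1}+C'l^{-1}\|f\|\qquad\text{for }1\le l\le N,
\]
and $Q^*$ is a contraction on $L^1$. Split the $N_j\ge ch^{-1/2}/2$ steps into $d+4$ nearly equal blocks and apply this bound to each block. The result is
\[
\|(Q^*)^{N_j}f_{j,k}\|\le C'\ell_j^{-d/2}\|f_{j,k}\|_{L^1}+C'h^2 .
\]
By \eqref{ek}, the stages that end without an exit contribute to \eqref{stop} at most
\[
\sum_{j\le J}\ \sum_{k:\,t_{k+N_j}\le T/2}\|e_{k+N_j}\|\,\|(Q^*)^{N_j}f_{j,k}\|\le C'h\sum_{j\le J}\big(2^{jd/2}\gamma^j+h\big)=O(h).
\]
Hence $|\E e_0(\bar X_0)|\le C'h$. Since $u(0,\cdot)$ is Lipschitz near $K$, we also have $|u(0,\bar X_0)-u(0,X_0)|\le C'h$. These two bounds prove the proposition.
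\end{proof}

\end{document}
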